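# DAG-filters and Berge-acyclic Networks Are Equally Succinct for Finite-valued Pairwise Cost Functions on Bounded Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming can be applied to a global cost function through a dedicated DAG of minima and sums, called a DAG-filter, or through soft arc consistency on a Berge-acyclic network-decomposition. Allouche et al. showed that every such network yields a DAG-filter, and asked for necessary conditions for polynomial DAG-filterability.

We give a necessary and sufficient condition for all sums of finite unary and binary costs over domains of bounded size. This class includes Ising and Potts models with arbitrary weights on arbitrary graphs. We define the *interface width* of such a function. For each individual function, it determines up to polynomials the sizes of the smallest DAG-filter and of the smallest Berge-acyclic decomposition. In particular, a DAG-filter of size $m$ over domains of size $d$ can be replaced by a ternary Berge-acyclic network whose extra variables have $m^{O(d^7)}$ values and are determined by the original variables.

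The results are unconditional. They concern the size of representations, not the time needed to find them. The equivalence fails exponentially if ternary costs or hard binary constraints are allowed. The proof includes a result in additive combinatorics: if a uniformly random subset sum takes some value with probability $\rho$, then there are only $\rho^{-O(1)}$ distinct subset sums.

## 1. Introduction

Cost Function Networks (CFNs) describe an objective as a sum of cost functions over discrete variables. Solvers obtain lower bounds by moving costs between these functions. A function of large arity is useful only if it can still be minimized after its unary costs have changed. Lee and Leung [11] achieved this with network flows. Allouche et al. [1] achieved it with dynamic programming, in two forms.

The first form is a *DAG-filter*, which computes the function by minima and sums. It may split the scope differently on different branches, and a tuple may have many derivations. The second is a *Berge-acyclic network-decomposition*, which follows one fixed tree and can be propagated by generic soft arc consistency. The second form is a special case of the first [1]. The conclusion of [1] asks for necessary conditions for polynomial DAG-filterability.

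In this paper, we answer this question for finite-valued pairwise cost functions on bounded domains. These are the energies of pairwise Markov random fields. They include soft graph coloring with a fixed number of colors, and quadratic penalties for linear equations. They are also the functions produced from the zero function by extensions of finite binary costs. Such extensions can destroy tractability [1], and we determine which of them preserve DAG-filterability.

Treewidth does not give the answer. The function $(\sum_i v_ix_i-t)^2$ has a complete constraint graph, but it has a small filter when the integers $v_i$ are small. We introduce the *interface width* $w(W)$, which accounts for both the graph and the weights. For a finite-valued pairwise function $W$ with domains of size at most $d$, we prove two bounds.

- Every DAG-filter of $W$ has size $w(W)^{\Omega(1/d^4)}$ (Theorem 2).
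- $W$ has a ternary Berge-acyclic decomposition whose extra variables have $w(W)^{O(d^3)}$ values (Theorem 3).

For fixed $d$, the two forms of dynamic programming therefore have polynomially related sizes. The same width governs $(\min,+)$ circuits that minimize $W$ under all unary costs, and sum-product networks for its Gibbs weights at all temperatures (Theorem 4). The restrictions to binary scopes and to finite costs are both necessary (Theorem 5).

DAG-filters and Berge-acyclic decompositions are weighted counterparts of DNNF circuits [6] and structured DNNF circuits [14]. Berkholz, Mengel and Wilhelm [3] classified the hard constraint *languages* all of whose instances have small circuits of these kinds. Amarilli et al. [2] proved lower bounds for *individual* monotone formulas of bounded arity and degree, in terms of treewidth. Our bounds also hold for individual functions, with no assumption on the degree or on the finite weights. The lower bound starts from the rectangle method of Bova et al. [4]. In the weighted setting, however, the tuples on which a vertex is exact need not form a rectangle.

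A second difficulty is that counting gives information about typical tuples, whereas a decomposition must be correct on all tuples. We bridge this gap by bounding the number of subset sums in terms of their concentration $\rho$. Nederlof et al. [12] proved a bound of this kind for bin packing, and Jain, Sah and Sawhney [8] improved it to $\exp O(\sqrt{n\ln(1/\rho)})$. We need the polynomial bound $\rho^{-O(1)}$ conjectured in that line of work, and we prove it in Theorem 1.

Section 2 recalls the definitions we use. Section 3 introduces the interface width, and Section 4 proves the bound on the number of sums. Sections 5 and 6 give the lower bound and the decomposition. Section 7 compares the different forms of dynamic programming, and Section 8 concludes.

## 2. Background

### 2.1. Pairwise cost functions

Let $S=\{x_1,\dots,x_n\}$ be a set of variables, which we identify with their indices. Each domain $D_i$ has at most $d$ values, where $d\ge2$. For $A\subseteq S$, the set of tuples on $A$ is $D^A$. We take the forbidden cost $\top$ to be $+\infty$, so sums are never truncated.

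**Definition 1 (Pairwise cost function).** A cost function $W$ on $S$ is *finite-valued pairwise* if
$$W(\ell)=W_\varnothing+\sum_iW_i(\ell_i)+\sum_{i<j}W_{ij}(\ell_i,\ell_j),$$
where all costs are non-negative integers.

Unless stated otherwise, $W$ denotes such a function. The proofs are unchanged for non-negative real costs.

Associate a basis vector $e_{i,s}$ with each variable $i$ and value $s\in D_i$. For $a\in D^A$, put $\chi(a)=\sum_{i\in A}e_{i,a_i}$. Let $E_A$ be the real span of the differences $\chi(a)-\chi(a')$ for $a,a'\in D^A$.

Let $J$ be the symmetric bilinear form with $J(e_{i,s},e_{j,t})=W_{ij}(s,t)$ for $i<j$, and $J(e_{i,s},e_{i,t})=0$. For $a,a'\in D^A$ and $b,b'\in D^{S\setminus A}$, expanding Definition 1 gives
$$W(a,b)-W(a,b')-W(a',b)+W(a',b')=J\big(\chi(a)-\chi(a'),\,\chi(b)-\chi(b')\big).\tag{1}$$

### 2.2. DAG-filters and network-decompositions

We use minimum and sum as aggregators. All the filters constructed in [1] have this form.

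**Definition 2 (DAG-filter [1]).** A *DAG-filter* is a rooted directed acyclic graph whose vertices are cost functions of three kinds:

- a *leaf* has at most one variable in its scope;
- a *sum vertex* is the sum of its children, whose scopes partition its own;
- a *min vertex* is the minimum of its children, whose scopes equal its own.

It computes the function at its root, whose scope is $S$. Its *size* is its number of vertices and arcs.

In lower bounds, we allow leaves to take any values in $\mathbb R\cup\{+\infty\}$. A *parse* is a tree obtained by unfolding the DAG from its root, keeping all children of each sum vertex and one child of each min vertex. The value of the filter is the minimum, over all parses, of the sum of the leaves.

**Definition 3 (Network-decomposition [1]).** A *network-decomposition* of $W$ is a CFN on $S$ and some extra variables, whose total cost minimized over the extra variables equals $W$. It is *Berge-acyclic* if the incidence graph of its variables and cost functions is a forest. We call it *functional* if each tuple on $S$ has exactly one extension of finite cost.

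Every variable is assumed to carry a unary table. The *size* of a decomposition is its total number of table entries. In [1], a decomposition must also be computable in polynomial time. We consider only its size.

**Proposition 1 ([1]).** *A Berge-acyclic network-decomposition of bounded arity and size $s$ yields a DAG-filter of size $O(s)$.*

*Proof.* Root each tree of the incidence forest at a variable. For a variable $y$ and a value $a$, create a sum vertex with one child for each cost function directly below $y$. If $y\in S$, add a leaf that is $0$ at $a$ and $+\infty$ elsewhere.

The child for a cost function is a minimum over its tuples with $y=a$. Each term adds the constant cost of the tuple to the vertices of the other variable-value pairs in that tuple. Finally, minimize over the value of each root and add the results. ∎

### 2.3. Probabilistic tools

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. Besides their standard properties, we use the following inequality.

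**Lemma 1 (Talagrand [17, Theorem 3.1.1]).** *Let $\mathcal G$ have measure at least $\eta>0$ in a finite product probability space. For a point $z$, let $\operatorname{miss}(z)$ be the minimum, over $y,y'\in\mathcal G$, of the number of coordinates $i$ with $z_i\notin\{y_i,y'_i\}$. Then $\mathbb E\,2^{\operatorname{miss}(z)}\le\eta^{-2}$.*

By Jensen's inequality, $\mathbb E\operatorname{miss}(z)\le2\log_2(1/\eta)$.

## 3. Interface Width

A subspace $V\subseteq E_A$ partitions $D^A$ into classes: $a$ and $a'$ are in the same class when $\chi(a)-\chi(a')\in V$. We write $D^A/V$ for the set of classes. A class can be viewed as the value of a list of additive counters on $A$.

**Definition 4 (Interface).** Let $A\subseteq S$ and $B=S\setminus A$. An *interface* of $A$ is a pair of subspaces $V\subseteq E_A$ and $U\subseteq E_B$ with $J(V,U)=0$. We put
$$\kappa(A)=\min_{(V,U)}\ |D^A/V|\cdot|D^B/U|,$$
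where the minimum is over all interfaces of $A$.

By (1), the two sides no longer interact once both classes are fixed. Note that $\kappa(A)=\kappa(B)$.

**Definition 5 (Interface width).** Let $\mathcal T$ be a rooted binary tree whose leaves are the variables, and let $A_t$ be the set of leaves below a node $t$. The *interface width* of $W$ is
$$w(W)=\min_{\mathcal T}\ \max_{t\in\mathcal T}\ \kappa(A_t).$$

The use of a tree of cuts follows rank-width [13] and Boolean-width [5]. Our width counts states, so its logarithm is the quantity comparable with treewidth.

In the rest of this section, variables are Boolean. Then $W$ is an affine function plus $\sum_{i<j}J_{ij}x_ix_j$. We identify $E_A$ with $\mathbb R^A$, so that the form across a cut is the matrix $J_{A,B}=(J_{ij})_{i\in A,j\in B}$.

**Proposition 2.** *For Boolean variables, $\kappa(A)\ge2^{\operatorname{rank}J_{A,B}}$.*

*Proof.* The space $\mathbb R^A/V$ has a basis consisting of images of unit vectors. Their subset sums are distinct, so $|D^A/V|\ge2^{\operatorname{codim}V}$. The same holds for $U$. Finally, $J(V,U)=0$ implies $\operatorname{rank}J_{A,B}\le\operatorname{codim}V+\operatorname{codim}U$. ∎

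**Example 1.** Suppose that the non-zero couplings $J_{ij}$ are distinct powers of two. If $C$ is a vertex cover of the edges crossing a cut, then $(\mathbb R^{A\setminus C},\mathbb R^{B\setminus C})$ is an interface with $2^{|C|}$ states.

Conversely, $\sum J_{ij}(a_i-a'_i)(b_j-b'_j)$ vanishes only if every term does. In any interface, the variables that are constant on every class of their side therefore cover the crossing edges. By König's theorem, $\log_2w(W)$ is the maximum matching width of the constraint graph. This is within a constant factor of its treewidth [19].

**Example 2.** Let $W=(\sum_iv_ix_i-t)^2$, and let $N_A$ be the number of subset sums of $(v_i)_{i\in A}$. This function differs from one of the form in Definition 1 by at most a constant, which does not affect $J$. Here $J_{ij}=2v_iv_j$. In an interface, the linear form $v$ must vanish on $V$ or on $U$, so $\kappa(A)=\min(N_A,N_B)$. Thus $w=w(W)\le N_S$.

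If $N_S>w$, take a lowest node $u$ of an optimal tree with $N_{A_u}>w$. Then $N_{A_u}\le\max(2,w^2)$ and $N_{S\setminus A_u}\le w$. Hence $N_S\le2w^3$ in all cases. Theorem 2 will therefore show that the classical dynamic program over partial sums is polynomially optimal among DAG-filters, for every coefficient vector.

## 4. Concentration and the Number of Sums

We show that a system of additive counters with one likely value has few values altogether.

**Theorem 1.** *Let $X_1,\dots,X_n$ be independent, with $X_i$ uniform on a set $D_i$ of at most $d$ values. Let each $u_i$ map $D_i$ into a common real vector space. If $\sum_iu_i(X_i)$ takes some value with probability at least $\rho>0$, then it takes at most $\rho^{-67d^3}$ values.*

We first study the subset sums of vectors $v_1,\dots,v_n\in\mathbb Z^k$. Write $v(z)=\sum_iz_iv_i$ for $z\in\mathbb Z^n$.

Let $G$ have independent integer coordinates, with $\Pr[G_i=s]$ proportional to $8^{-s^2}$. Then $\Pr[|G_i|=1]\ge1/6$ and $\mathbb E\,G_i^2\le1/4$. Define
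$$\varphi(y)=\Pr[v(G)=y],\qquad K=-\ln\varphi(0).$$

For $\theta\in[0,1]^k$, put
$$\tau_i=1-\cos2\pi\langle\theta,v_i\rangle,\qquad\gamma_i=\mathbb E\cos\big(2\pi G_i\langle\theta,v_i\rangle\big).$$
Since $1-\cos(s\alpha)\le s^2(1-\cos\alpha)$ for integers $s$, we have $\tau_i/6\le1-\gamma_i\le\tau_i/4$. As $0\le\tau_i\le2$, this gives
$$e^{-\tau_i/2}\le\gamma_i\le e^{-\tau_i/6}.\tag{2}$$
By Fourier inversion,
$$\varphi(y)=\int\cos\big(2\pi\langle\theta,y\rangle\big)\prod_i\gamma_i\,d\theta.\tag{3}$$

### 4.1. From concentration to entropy

**Lemma 2.** *Let the law of $\xi\in\mathbb Z^n$ be a mixture of product laws whose coordinates are symmetric and have variance at most $1$. Then $H(v(\xi))\le19K$.*

*Proof.* For $y\in v(\mathbb Z^n)$, put $\psi(y)=\ln(\varphi(0)/\varphi(y))$. This function is even, and it is non-negative by (3).

*A parallelogram inequality.* The Gaussian inequality of Regev and Stephens-Davidowitz [16] gives
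$$\psi(y+y')+\psi(y-y')\le2\psi(y)+2\psi(y').\tag{4}$$
We recall their argument. Let $\Lambda=\{z\in\mathbb Z^n:v(z)=0\}$. For $p\in\mathbb Z^n$ and a coset $c\in\Lambda/2\Lambda$, put
$$\Theta(p)=\sum_{z\in\Lambda}8^{-|z+p|^2},\qquad\Theta_c(p)=\sum_{z\in c}8^{-|z+p|^2/2}.$$
The map $(z,z')\mapsto(z+z',z-z')$ is a bijection from $\Lambda^2$ onto the pairs in $\Lambda^2$ that are congruent modulo $2\Lambda$. Hence
$$\Theta(p)\Theta(p')=\sum_c\Theta_c(p+p')\,\Theta_c(p-p').$$
Taking $p'=0$ gives $\sum_c\Theta_c(p)^2=\Theta(p)\Theta(0)$. By Cauchy–Schwarz,
$$\Theta(p)^2\Theta(p')^2\le\Theta(0)^2\,\Theta(p+p')\,\Theta(p-p').$$
This is (4), because $\varphi(v(p))$ is proportional to $\Theta(p)$.

By induction on $|s|$, inequality (4) gives $\psi(sy)\le s^2\psi(y)$ for integers $s$. It also gives $\mathbb E\psi(Y+Y')\le\mathbb E\psi(Y)+\mathbb E\psi(Y')$ when $Y'$ is symmetric and independent of $Y$. Applying both facts in each component of the mixture, we obtain
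$$\mathbb E\,\psi(v(\xi))\le\sum_i\psi(v_i).$$

*Bounding the right side.* Let $\nu$ be the probability measure on $[0,1]^k$ with density $\prod_i\gamma_i/\varphi(0)$. Its relative entropy with respect to the uniform measure is non-negative, so $\mathbb E_\nu\sum_i\ln\gamma_i\ge-K$. By (2) and (3),
$$\sum_i\Big(1-\frac{\varphi(v_i)}{\varphi(0)}\Big)=\mathbb E_\nu\sum_i\tau_i\le6K.$$
Pairing $z$ with $-z$ in the definition of $\Theta$ at the $i$th unit vector shows that $\varphi(v_i)/\varphi(0)\ge1/8$. Since $-\ln r\le3(1-r)$ on $[1/8,1]$, we get $\sum_i\psi(v_i)\le18K$.

Entropy is at most cross-entropy, so
$$H(v(\xi))\le-\mathbb E\ln\varphi(v(\xi))=K+\mathbb E\,\psi(v(\xi))\le19K.\qquad∎$$

### 4.2. From entropy to all sums

The next proof halves an arbitrary subset repeatedly. Applying Lemma 2 at every step would lose a factor $\log n$. Instead, we measure each step against noise of its own scale, so that the costs telescope. The manipulations are in the style of the entropic sumset calculus [18].

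**Lemma 3.** *The number $N$ of distinct subset sums of $v_1,\dots,v_n$ satisfies $\ln N\le133K$.*

*Proof.* For random variables $Y,M$ in $\mathbb Z^k$ of finite entropy, put
$$\|Y\|_M=H(Y+M)-H(M),$$
where $M$ is taken independent of $Y$. A sum in a subscript is a sum of independent variables, whereas $2M$ is twice one sample. We use three rules:
$$\|Y+Y'\|_{M+M'}\le\|Y\|_M+\|Y'\|_{M'},\tag{5}$$
$$\|Y\|_M\le\|Y\|_{M+M'}+\|M'\|_M,\tag{6}$$
$$\|2Y\|_{2M}=\|Y\|_M.\tag{7}$$

Rule (5) holds for *every* joint law of $Y$ and $Y'$. Its left side equals $I(Y,Y';\,Y+Y'+M+M')$. By data processing, this is at most
$$I(Y,Y';\,Y+M,\,Y'+M')=H(Y+M,\,Y'+M')-H(M)-H(M'),$$
and subadditivity of entropy gives (5). Rule (6) is the inequality $H(Y+M)\le H(Y+M+M')$. Rule (7) holds because doubling is injective.

*Halving.* Choose one subset of $\{1,\dots,n\}$ for each subset sum, and let $P_0$ be uniform among the $N$ chosen subsets. Given $P_j$, give each of its elements an independent fair sign, and let $P_{j+1}$ consist of the positive elements. Let $Z_j=\sum_{i\in P_j}v_i$, and let $\Delta_j$ be the same sum taken with the signs. Then
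$$H(Z_0)=\ln N,\qquad Z_j=2Z_{j+1}-\Delta_j.$$
Conditionally on $P_0$, the coefficients of $\Delta_j$ are independent. They are zero outside $P_0$. Inside $P_0$, they equal $+1$ and $-1$ with probability $2^{-j-1}$ each, and are zero otherwise.

*Noise.* For $j\ge1$, let $M_j=v(\xi)$, where each $\xi_i$ is the difference of two Poisson variables of mean $2^{-j}$, all of them independent. Put $h_j=H(M_j)$. Each $M_j$ is symmetric. For $j\ge2$, the sum of two independent copies of $M_j$ has the law of $M_{j-1}$, so
$$\|M_j\|_{M_j}=h_{j-1}-h_j.$$

Fix $j\ge2$. We claim that $\Delta_j$ has the law of a difference of two dependent copies of $M_j$. Each coefficient $\xi_i$ takes each of the values $0$ and $1$ with probability at least $2^{-j}e^{-1/2}\ge2^{-j-1}$. Given $P_0$, couple two copies of $\xi_i$, independently for different $i$, as follows.

- If $i\notin P_0$, make the copies equal.
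- If $i\in P_0$, make them $(1,0)$ or $(0,1)$ with probability $2^{-j-1}$ each, and equal otherwise.

Both marginals can be kept correct, whatever $P_0$ is. This proves the claim.

Both $-\Delta_j$ and $2M_j$ are thus, in law, sums of two dependent copies of $M_j$. By (5),
$$\|{-\Delta_j}\|_{M_{j-1}}\le2(h_{j-1}-h_j),\qquad\|2M_j\|_{M_{j-1}}\le2(h_{j-1}-h_j).$$

*Telescoping.* Put $f_j=\|Z_j\|_{M_{j-1}}$. By (6), then (5), then (7),
$$\begin{aligned}f_j&\le\|Z_j\|_{2M_j+M_{j-1}}+\|2M_j\|_{M_{j-1}}\\&\le\|2Z_{j+1}\|_{2M_j}+\|{-\Delta_j}\|_{M_{j-1}}+\|2M_j\|_{M_{j-1}}\\&\le f_{j+1}+4(h_{j-1}-h_j).\end{aligned}$$
The variables $Z_j$ lie in a fixed finite set and vanish with probability tending to one. Hence $f_j\le H(Z_j)\to0$, and summing gives $f_2\le4h_1$. It follows that
$$H(Z_2)\le H(Z_2+M_1)=f_2+h_1\le5h_1.$$

Finally, $Z_0=4Z_2-2\Delta_1-\Delta_0$. Lemma 2 applies to $M_1$, $\Delta_1$ and $\Delta_0$, so
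$$\ln N\le5h_1+H(\Delta_1)+H(\Delta_0)\le7\cdot19K.\qquad∎$$

*Proof of Theorem 1.* The vectors $u_i(s)$ generate a finitely generated torsion-free group, so we may assume that they lie in $\mathbb Z^k$. Number each domain from $0$. Fix $s\in\{1,\dots,d-1\}$. Let $v_i=u_i(s)-u_i(0)$ if $s\in D_i$, and $v_i=0$ otherwise.

Let $\hat u_i(\theta)$ be the characteristic function of $u_i(X_i)$ at $2\pi\theta$. If $s\in D_i$, two independent copies of $X_i$ take the values $0$ and $s$, in some order, with probability at least $2/d^2$. Hence $|\hat u_i(\theta)|^2\le1-2\tau_i/d^2$, and this is trivial if $s\notin D_i$. By Fourier inversion,
$$\rho\le\int\exp\Big(-\sum_i\tau_i/d^2\Big)\,d\theta.$$
By (2), (3) and Jensen's inequality,
$$\varphi(0)\ge\int\exp\Big(-\sum_i\tau_i/2\Big)\,d\theta\ge\rho^{d^2/2}.$$
Lemma 3 now bounds the number of subset sums of these $v_i$ by $\rho^{-133d^2/2}$.

Every value of $\sum_iu_i(X_i)$ is $\sum_iu_i(0)$ plus one such subset sum for each $s$. There are therefore at most $\rho^{-133d^2(d-1)/2}\le\rho^{-67d^3}$ values. ∎

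## 5. A Necessary Condition for DAG-filterability

A vertex of a filter gives an upper bound on $W$ of the form $f(a)+g(b)$. We show that if such a bound is often exact, then its cut has a small interface.

**Lemma 4.** *Let $B=S\setminus A$. Let $f$ on $D^A$ and $g$ on $D^B$ take values in $\mathbb R\cup\{+\infty\}$. Suppose that $f(a)+g(b)\ge W(a,b)$ everywhere, with equality on a fraction at least $\delta>0$ of the tuples. Then*
$$\kappa(A)\le(2/\delta^2)^{335d^4}.$$

*Proof.* Put $\sigma(a,b)=f(a)+g(b)-W(a,b)\ge0$. Let $\eta=\delta^2/2$ and $C=67d^3$.

*Rectangles.* Fix $a,a'\in D^A$. For $\xi\in\{0,1\}^A$, let $a^\xi$ agree with $a$ where $\xi_i=1$, and with $a'$ elsewhere. Write $\bar\xi$ for the complement of $\xi$, and put
$$\Sigma(\xi,b)=\sigma(a^\xi,b)+\sigma(a^{\bar\xi},b).$$
We claim that the zero set of $\Sigma$ is a product $P\times Q$.

Suppose that $\Sigma(\xi,b)=\Sigma(\xi',b')=0$, so that all the values of $f$ and $g$ involved are finite. The vector $\chi(a^\xi)+\chi(a^{\bar\xi})$ does not depend on $\xi$. Hence (1) gives
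$$\Sigma(\xi,b')+\Sigma(\xi',b)=\Sigma(\xi,b)+\Sigma(\xi',b')=0.$$
Both terms on the left are non-negative, so both vanish. This proves the claim.

*Good pairs.* Call $(a,a')$ *good* if $P\times Q$ has density at least $\eta$ in $\{0,1\}^A\times D^B$. When $a,a',\xi$ are uniform and independent, so are $a^\xi$ and $a^{\bar\xi}$. The mean density is therefore
$$\mathbb E_b\big(\Pr_a[\sigma(a,b)=0]\big)^2\ge\delta^2=2\eta.$$
Thus a fraction at least $\eta$ of the pairs are good.

For a good pair, define
$$V_{a,a'}=\operatorname{span}\{\chi(a^\xi)-\chi(a^{\xi'}):\xi,\xi'\in P\},\qquad U_{a,a'}=\operatorname{span}\{\chi(b)-\chi(b'):b,b'\in Q\}.$$
On $P\times Q$ we have $W(a^\xi,b)=f(a^\xi)+g(b)$. By (1), $J(V_{a,a'},U_{a,a'})=0$.

Call the vectors $e_{i,a_i}-e_{i,a'_i}$, for $i\in A$, the *moves* of the pair. Their subset sums are the vectors $\chi(a^\xi)-\chi(a')$. Both $P$ and $Q$ have density at least $\eta$. Theorem 1, applied in the two quotient spaces, gives the following.

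- The subset sums of the moves take at most $\eta^{-C}$ values modulo $V_{a,a'}$.
- $|D^B/U_{a,a'}|\le\eta^{-C}$.

*Covering all moves.* Identify each $D_i$ with a cyclic group. Choose $z,z'\in D^A$ uniformly and independently. For $s=0,\dots,d-1$, let $z+s$ be obtained by adding $s$ to every coordinate. Each pair $(z+s,z')$ is uniform in the product space $\prod_{i\in A}(D_i\times D_i)$.

Apply Lemma 1 to the set of good pairs, and add the $d$ expectations. For some $z,z'$, this gives $2d$ good pairs with the following property: all but at most $2d\log_2(1/\eta)$ of the vectors
$$e_{i,r}-e_{i,z'_i}\qquad(i\in A,\ r\in D_i\setminus\{z'_i\})$$
are moves of these pairs. Assign each covered vector to one pair of which it is a move. Call the remaining vectors *exceptional*.

Let $V$ be the sum of the $2d$ spaces $V_{a,a'}$, and let $U$ be the intersection of the $2d$ spaces $U_{a,a'}$. Then $(V,U)$ is an interface, and $|D^B/U|\le\eta^{-2dC}$.

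For any $c\in D^A$, the vector $\chi(c)-\chi(z')$ is a subset sum of the vectors displayed above. Split it into one subset sum for each good pair and one subset sum of exceptional vectors. This shows that $|D^A/V|\le\eta^{-2dC}\eta^{-2d}$. Hence
$$\kappa(A)\le\eta^{-4dC-2d}\le\eta^{-335d^4}.\qquad∎$$

The lower bound holds even for filters that are exact on only part of the tuples, provided that they never underestimate $W$.

**Theorem 2.** *Let $W$ be finite-valued pairwise, with domains of size at most $d$. Suppose that a DAG-filter of size $m$ computes a function $W'\ge W$ that equals $W$ on a fraction at least $\varepsilon>0$ of the tuples. Then*
$$w(W)\le(2m^2/\varepsilon^2)^{335d^4}.$$
*In particular, every DAG-filter of $W$ of size $m$ satisfies $w(W)\le(2m^2)^{335d^4}$.*

*Proof.* Split the sum vertices so that each has at most two children. The resulting filter has at most $m$ vertices.

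Let $\omega$ be a vertex with scope $A$, computing $f_\omega$. Along a path from the root to $\omega$, add the values of the children of sum vertices that the path does not take. Their scopes are disjoint from $A$. Let $g_\omega$ be the minimum of these totals over all paths. It is a function on $D^{S\setminus A}$, and
$$W\le W'\le f_\omega+g_\omega.$$
The second inequality is an equality at every tuple that has an optimal parse containing $\omega$.

Let $R_\omega$ be the set of tuples on which $f_\omega+g_\omega=W$. The sets $R_\omega$ of density less than $\varepsilon/m$ together cover a fraction less than $\varepsilon$. Some tuple $\ell$ with $W'(\ell)=W(\ell)$ therefore lies in none of them.

Fix an optimal parse of $\ell$. Each of its vertices $\omega$ has $\ell\in R_\omega$, so $R_\omega$ has density at least $\varepsilon/m$. The distinct non-empty scopes in this parse are the sets $A_t$ of a rooted binary tree on $S$. Lemma 4, with $\delta=\varepsilon/m$, bounds $\kappa(A_t)$ at every node. ∎

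## 6. Decomposing Pairwise Cost Functions into Berge-acyclic Networks

### 6.1. Compatible interfaces

Interfaces chosen separately at the nodes of a tree need not fit together: the class of a parent may not be determined by the classes of its children. We make them compatible by uncrossing. This is a standard operation on vanishing pairs of subspaces (see [7]). Here we use entropy in place of dimension, and then return to counting with Theorem 1.

**Lemma 5.** *There are subspaces $V_A\subseteq E_A$, one for each $A\subseteq S$, such that:*

1. *$V_A\subseteq V_{A'}$ whenever $A\subseteq A'$;*
2. *$J(V_A,V_{S\setminus A})=0$;*
3. *$|D^A/V_A|\le\kappa(A)^{67d^3}$.*

*Proof.* Let $X$ be uniform on $D^S$. For a subspace $V$, let $h(V)$ be the entropy of the coset $\chi(X)+V$. The cosets modulo $V$ and $V'$ together determine the coset modulo $V\cap V'$, and each of them determines the coset modulo $V+V'$. Submodularity of entropy gives
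$$h(V\cap V')+h(V+V')\le h(V)+h(V').\tag{8}$$

Let $(V,U)$ be an interface of $A$, and let $B=S\setminus A$. Since $X_A$ and $X_B$ are independent,
$$h(V)+h(U)-H(X)=H(\chi(X_A)+V)+H(\chi(X_B)+U).\tag{9}$$
Call an interface *optimal* if it minimizes (9). The minimum exists because $h$ takes finitely many values, and it is at most $\ln\kappa(A)$.

Let $(V,U)$ be optimal for $A$, and let $(V',U')$ be optimal for $A'\supseteq A$. Then $(V\cap V',U+U')$ is an interface of $A$, and $(V+V',U\cap U')$ is an interface of $A'$. By (8), their total value is at most that of the original two. Both are therefore optimal.

Taking $A=A'$ shows that the first components of the optimal interfaces of $A$ are closed under intersection. Let $V_A$ be the smallest of them.

For $A\subseteq A'$, the space $V_A\cap V_{A'}$ is again such a first component for $A$. This proves property 1.

If $(V_A,U)$ is optimal for $A$, then $(U,V_A)$ is optimal for $B$. Hence $V_B\subseteq U$, which proves property 2.

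By (9), the class of $X_A$ modulo $V_A$ has entropy at most $\ln\kappa(A)$. Some class thus has probability at least $1/\kappa(A)$, and Theorem 1 gives property 3. ∎

### 6.2. Building the network

**Theorem 3.** *Let $W$ be finite-valued pairwise on $n$ variables, with domains of size at most $d$. Then $W$ has a functional Berge-acyclic network-decomposition of arity at most three. It has $2n-1$ extra variables, each with at most $w(W)^{134d^3}$ values. All its finite costs are integers between $0$ and $\max W$.*

*Proof.* Take a tree attaining $w(W)$, and the subspaces of Lemma 5. For $a\in D^A$, write $[a]$ for its class modulo $V_A$. If $a_1$ and $a_2$ have disjoint scopes, property 1 shows that $[(a_1,a_2)]$ depends only on $[a_1]$ and $[a_2]$. We denote it by $[a_1]*[a_2]$.

*Variables and hard constraints.* For each node $t$, put $B_t=S\setminus A_t$ and introduce a variable
$$y_t=(\alpha_t,\beta_t)\in(D^{A_t}/V_{A_t})\times(D^{B_t}/V_{B_t}).$$
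Property 3 gives the bound on its domain size. The root variable has a single value, because $\kappa(S)=1$.

At the leaf $t$ of $x_i$, a cost function on $\{x_i,y_t\}$ requires $\alpha_t=[x_i]$. At a node $t$ with children $1$ and $2$, a cost function on $\{y_t,y_1,y_2\}$ requires
$$\alpha_t=\alpha_1*\alpha_2,\qquad\beta_1=\alpha_2*\beta_t,\qquad\beta_2=\alpha_1*\beta_t.\tag{10}$$
Violations cost $+\infty$. The incidence graph is a tree.

A tuple $\ell$ on $S$ determines the $\alpha_t$ from the leaves upwards, and then the $\beta_t$ from the root downwards. Its only consistent extension is $y_t=([\ell_{A_t}],[\ell_{B_t}])$.

*Finite costs.* Choose a tuple $r(\beta)$ in each class $\beta$. For $a\in D^{A_t}$ and a class $\beta$ of $D^{B_t}$, put
$$F_t(a,\beta)=W(a,r(\beta))-\min_{a'\in[a]}W(a',r(\beta)).$$
At a leaf, a consistent pair receives the cost $F_t(x_i,\beta_t)$. At an internal node, a triple satisfying (10) receives the cost
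$$F_t\big((a_1,a_2),\beta_t\big)-F_1(a_1,\beta_1)-F_2(a_2,\beta_2),\tag{11}$$
where $a_1\in\alpha_1$ and $a_2\in\alpha_2$.

We check that (11) does not depend on these representatives. When $a_1$ varies in $\alpha_1$, the three minima and the term $F_2$ remain fixed. The remaining part is
$$W(a_1,b)-W(a_1,b'),\qquad\text{where } b=(a_2,r(\beta_t))\text{ and }b'=r(\beta_1).$$
By (10), both $b$ and $b'$ belong to $\beta_1$. By (1) and property 2, this difference is constant on $\alpha_1$. The argument for $a_2$ is symmetric.

We may therefore choose $a_1$ and $a_2$ so that $F_1$ and $F_2$ vanish. Then (11) is a value of $F_t$, so it is an integer between $0$ and $\max W$.

On the consistent extension of $\ell$, take the restrictions of $\ell$ as representatives. The costs telescope to the value of $F_t$ at the root, which is $W(\ell)-\min W$. Adding the constant $\min W$ completes the decomposition. ∎

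## 7. Comparing the Forms of Dynamic Programming

### 7.1. Pure dynamic programs and sum-product networks

The scope conditions of Definition 2 may seem restrictive. We show that nothing is gained by dropping them, provided that the computation stays correct when unary costs change.

**Definition 6 (Pure dynamic program).** A *pure dynamic program* for $W$ is a circuit of $\min$ and $+$ gates, with real constants and inputs $c_{i,s}$. For all non-negative integer inputs, it must return
$$\min_{\ell\in D^S}\Big(W(\ell)+\sum_ic_{i,\ell_i}\Big).$$

This is the tropical circuit model of dynamic programming [10]. The next proof uses the lower envelope argument of Jerrum and Snir [9].

**Proposition 3.** *A pure dynamic program for $W$ yields a DAG-filter of $W$ of no greater size, with leaf values in $\mathbb R\cup\{+\infty\}$.*

*Proof.* Each parse computes a constant plus a sum of inputs. Call the number of these inputs, with multiplicity, its *degree*. Every parse contains an input of each variable $i$, since the output is unbounded when all the $c_{i,s}$ increase. Thus all degrees are at least $n$, and a parse of degree $n$ contains exactly the inputs of one tuple.

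Fix a tuple $\ell$, and make all inputs other than the $c_{i,\ell_i}$ sufficiently large. Setting the $c_{i,\ell_i}$ to $0$ shows that every parse using only these inputs has constant at least $W(\ell)$. Setting them to $1$ shows that one such parse has degree $n$ and constant $W(\ell)$.

At each min gate, delete the arcs to children whose least degree exceeds that of the gate. Then delete unreachable gates. Exactly the parses of degree $n$ remain. A subparse at a remaining gate can be replaced by any other remaining subparse at that gate. All of them therefore involve the same variables, once each, so the scope conditions hold.

Finally, replace $c_{i,s}$ by the leaf that is $0$ at $x_i=s$ and $+\infty$ elsewhere. ∎

A *sum-product network* [15] has the structure of Definition 2, with products in place of sums, sums in place of minima, and non-negative real leaves.

**Proposition 4.** *Suppose that $e^{-\lambda W}$ has a sum-product network of size at most $m$ for arbitrarily large $\lambda$. Then $W$ has a DAG-filter of size at most $m$ with real leaf values.*

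*Proof.* There are finitely many DAGs of size at most $m$ with scopes in $S$. One of them therefore serves for a sequence $\lambda\to\infty$. Let $p$ be its number of parses.

Apply $-\lambda^{-1}\ln$ to the leaves and read the DAG as a filter. It computes a function between $W$ and $W+\lambda^{-1}\ln p$. Since this function is finite, infinite leaf values can be replaced by large real numbers.

The set of functions computed by a fixed DAG with real leaves is closed. Indeed, once an optimal parse is specified for each tuple, the conditions on the leaves and on the function are linear equalities and weak inequalities. The set is thus a finite union of projections of polyhedra. It contains functions tending to $W$, so it contains $W$. ∎

### 7.2. The characterization

**Theorem 4.** *Consider any family of finite-valued pairwise cost functions whose domain sizes are bounded by a constant. The following are equivalent, where "polynomial" refers to the input size of a member $W$.*

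1. *The interface width $w(W)$ is polynomially bounded.*
2. *$W$ has a functional ternary Berge-acyclic network-decomposition of polynomial size.*
3. *$W$ has a Berge-acyclic network-decomposition of bounded arity and polynomial size.*
4. *$W$ has a DAG-filter of polynomial size.*
5. *$W$ has a pure dynamic program of polynomial size.*
6. *For every $\lambda>0$, the function $e^{-\lambda W}$ has a sum-product network, with a polynomial size bound independent of $\lambda$.*

*Proof.* Theorem 3 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Proposition 1 gives $3\Rightarrow4$.

For $4\Rightarrow5$, replace each unary leaf $f(x_i)$ by $\min_s(f(s)+c_{i,s})$, and simplify away the infinite constants. Every parse of the filter contains each variable exactly once, so the result is correct. Proposition 3 and Theorem 2 give $5\Rightarrow1$.

For $2\Rightarrow6$, perform the construction of Proposition 1 with sums and products, replacing each cost $c$ by $e^{-\lambda c}$. Each tuple has exactly one extension of non-zero weight, so the result is $e^{-\lambda W}$. Proposition 4 and Theorem 2 give $6\Rightarrow1$. ∎

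By [1], suitably ordered directional arc consistency, or virtual arc consistency, loses nothing on a Berge-acyclic decomposition. For the functions of Theorem 4, generic propagation can therefore match every dedicated DAG-filter at a polynomial cost in size. A small filter for minimization also guarantees a small circuit for the partition function at every temperature.

### 7.3. Ternary costs and hard constraints

We now show that both restrictions in Definition 1 are needed. The construction is the usual choice between rows and columns. For hard constraints, a related separation appears in [3].

**Theorem 5.** *For $n=k^2$, each of the following classes contains a function with a DAG-filter of size $O(n)$ whose Berge-acyclic network-decompositions all have size $2^{\Omega(\sqrt n)}$:*

1. *sums of finite-valued ternary cost functions on $n+1$ Boolean variables;*
2. *sums of binary cost functions with costs in $\{0,1,+\infty\}$, on $n$ variables with four values.*

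*Proof.* Place a Boolean variable on each cell of a $k\times k$ grid, where $k\ge2$. Let $q_0$ be the sum of the products $x_cx_{c'}$ over horizontally adjacent cells, and let $q_1$ be the vertical analogue.

The first function is $(1-y)q_0+yq_1$, with one additional Boolean variable $y$. For the second, each cell holds a pair $(x_c,y_c)$. Each grid edge forbids different values of $y_c$ at its ends, and charges $x_cx_{c'}$ when their common value selects its direction.

Both $q_0$ and $q_1$ are sums along disjoint paths. Proposition 1 gives them filters of size $O(n)$. Joining the two cases by a min vertex gives a filter of size $O(n)$ for each function.

Consider a Berge-acyclic decomposition of size $s$. Its incidence forest has a vertex whose removal leaves at most $n/2$ cells in each component. Group the components, and the removed vertex, into two sides with at least $n/3$ cells each. Let $A$ and $B$ be the two sets of cells.

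Fix the value of the removed vertex if it is a variable, or its tuple if it is a cost function. There are at most $s$ choices, and each separates the two sides. After fixing the selector variables, each of $q_0$ and $q_1$ is therefore a minimum of at most $s$ functions $f(a)+g(b)$. One of these is exact on a fraction at least $1/s$ of the tuples. By Lemma 4 and Proposition 2, the cut matrices of $q_0$ and $q_1$ both have rank $O(\log s)$.

If each side contains a full row, then all $k$ columns meet both sides. Otherwise, one side contains no full row. That side meets at least $k/3$ rows, and all of them meet both sides.

The cut matrix of $q_0$ is block diagonal, with a non-zero block for each row that meets both sides. The same holds for $q_1$ and columns. One of the two ranks is thus at least $k/3$, and $s=2^{\Omega(k)}$. ∎

## 8. Conclusion

We have characterized the finite-valued pairwise cost functions on bounded domains that admit small dynamic programs built from minima and sums.

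The characterization has three parts. First, the interface width gives a necessary and sufficient condition for DAG-filterability, function by function. It covers both the algorithms based on treewidth and those based on partial sums. Second, every DAG-filter for such a function can be replaced by a functional Berge-acyclic network of polynomially related size. This is a converse to the inclusion proved in [1], and it does not extend to ternary costs or hard constraints. Third, the passage from typical tuples to all tuples rests on a polynomial relation between concentration and the number of subset sums.

Our exponents are large, and the results do not by themselves give a practical propagator. We do not know whether a decomposition can be found in time polynomial in the input size and $w(W)$. We also do not know whether the exponents can be made independent of the domain size. For ternary costs, Theorem 5 shows that a characterization of DAG-filterability will have to allow more than one tree.
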